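# Multilevel Meta-Wrapper: Optimal Query Complexity at Every Unrolling Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Wrapper trains a feature selector for click-through rate prediction by differentiating through $N$ inner gradient steps of size $\beta$. Its convergence theorem guarantees an $\epsilon$-stationary point after $\epsilon^{-4-o(1)}$ unrolled gradients, with constants that depend on the dimension. Under the same smoothness assumption, we determine the optimal number of loss queries up to a constant factor, jointly in $\epsilon$, $N$ and $\beta$. Let $C_1$ bound the Hessians, $b=\beta C_1\le 1$ and $\Lambda=(1+b)^N$. The complexity is

$$\Theta\!\left(\frac{\log(1+b\Lambda^{2/5})}{b}\cdot\frac{\Lambda^3}{\epsilon^3}\right).$$

The upper bound is dimension-free. It improves the bound $O(N\Lambda^3\epsilon^{-3})$ given by variance reduction with exact unrolling. The lower bound holds for all randomized algorithms that process tasks in a stream, even with access to derivatives of all orders. If the $q$-th derivatives of the losses are Lipschitz, both bounds hold with $2/5$ replaced by $2/(2q+1)$.

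## 1 Introduction

A recommender system ranks items by predicted click-through rate, and the prediction depends on which past clicks are taken into account. The Meta-Wrapper method of Cao, Xu, Yang and Huang [1] learns this choice. It adapts the predictor on one batch, scores the adapted predictor on a second batch, and differentiates the score through the adaptation.

The main theorem of [1] assumes that each batch loss has a bounded gradient and a bounded, Lipschitz Hessian. After $k$ steps of mini-batch gradient descent, it bounds the smallest squared gradient norm by $k^{-1/2+o(1)}$. Its constant contains $(\sqrt p+b)^{3N-1}$, where $p$ is the number of parameters. Known tools already do better: dimension-free smoothness estimates [4] and variance reduction [8] give $O(N\Lambda^3\epsilon^{-3})$ queries. Two problems remain.

- **Cost of unrolling.** Every sampled gradient executes all $N$ inner steps. Skipping steps is delicate, because an early error can be magnified by the exponentially large factor $\Lambda$.
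- **Missing lower bound.** The exponent in $\epsilon^{-3}$ is familiar from single-level optimization [15], but that theory does not say which dependence on $N$ and $\beta$ is necessary.

We solve both problems. Our contributions are the following.

- We construct a randomized wrapping operator that skips inner steps at a rate set by the amplification still to come.
- We combine it with multilevel variance reduction. The resulting convergence theorem holds for every $N$ and $\beta$, and it does not assume bounded iterates.
- We prove a matching lower bound for every $N$ and every $b\le1$.

**Table 1.** Queries needed under the assumption of [1], for $b\le1$.

| Method | Queries |
|---|---|
| Mini-batch GD [1] | $N\epsilon^{-4-o(1)}$, times constants growing as a power of $(\sqrt p+b)^N$ |
| SPIDER [8] with exact unrolling | $O(N\Lambda^3\epsilon^{-3})$ |
| This paper, $b\Lambda^{2/5}\le1$ | $\Theta(\Lambda^{17/5}\epsilon^{-3})$ |
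| This paper, $b\Lambda^{2/5}\ge1$ | $\Theta\big(b^{-1}(1+\log(b\Lambda^{2/5}))\Lambda^3\epsilon^{-3}\big)$ |

For example, if $bN=\log N$, the earlier bound is $O(N^4\epsilon^{-3})$ and the true complexity is $\Theta(N^{17/5}\epsilon^{-3})$. If $b$ is fixed, our lower bound shows that both factors $N$ and $\Lambda^3$ are necessary.

## 2 Related Work

### 2.1 Unrolled Bilevel Optimization

Meta-Wrapper is closely related to MAML [2]. Fallah et al. [3] analyze one inner step. Ji et al. [4] treat several steps, obtain a smoothness constant of order $\Lambda^2$, and prove convergence for $\beta=O(1/N)$. Likhosherstov et al. [5] prove the rate $k^{-1/2+o(1)}$ under nearly the same assumption as [1]. Zhang and Razaviyayn [6] give deterministic upper bounds for long inner loops, in which the cost is the product of the inner length, the smoothness constant and $\epsilon^{-2}$. All of these analyses pay for every inner step.

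### 2.2 Variance Reduction and Randomized Integration

Our outer loop uses the recursive estimator of SARAH and SPIDER [7, 8] within multilevel Monte Carlo [9]. Beatson and Adams [10] apply telescoping estimators to loops, and Hu et al. [11] combine multilevel estimators with SPIDER. Our inner scheme adapts the randomized integrators of order $q+1/2$ of Heinrich and Milla [12] and Daun [13]. Those works approximate a flow on a fixed interval. We approximate a discrete recursion and its derivative over an arbitrary horizon.

### 2.3 Lower Bounds

Chain constructions for stationary points are due to Carmon et al. [14] and, in the stochastic case, Arjevani et al. [15]. The samples in [15] do not satisfy the uniform bounds of [1]. We therefore hide each link in weakly biased sign vectors, as Peng et al. [16] do for finite sums. Paths surrounded by a reverse flow appear in [17, 18], and hiding signs in disjoint bumps is classical in numerical integration (see [12]). Our construction confines the chain to a bounded ball, so that the inner loop can magnify it. It also makes each useful sample cost one hard integration.

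## 3 Problem Statement

### 3.1 The Meta-Wrapper Objective

Let $z=(\theta,\phi)\in\mathbb R^p$ collect the parameters of the predictor and the selector. A task is a pair of batches drawn from an arbitrary joint distribution. It defines two losses $L^{in}$ and $L^{out}$, and the inner step

$$S(z)=z-\beta\,(\nabla_\theta L^{in}(z),0).\tag{1}$$

For $\mu\in[0,1]$, the objective of [1] is

$$\mathcal F=\mathbb E\,\mathcal L,\qquad \mathcal L(z)=L^{in}(z)+\mu L^{out}(S^N(z)).\tag{2}$$

**Assumption 1.** For an integer $q\ge2$, both losses $L$ of every task satisfy $\|\nabla^{i+1}L\|\le C_i$ for $0\le i<q$, and $\nabla^qL$ is $C_q$-Lipschitz. The initial point satisfies $\mathcal F(z_{(0)})-\inf\mathcal F\le\Delta$.

The case $q=2$ is the assumption of [1], where the gap is finite because the losses are nonnegative. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $q,\mu,\Delta,C_0,\dots,C_q$. They never depend on $p,N,\beta$ or $\epsilon$. Put

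$$b=\beta C_1,\qquad \tau=bN,\qquad A_j=(1+b)^j,\qquad \Lambda=A_N,\qquad \nu=\frac{2}{2q+1}.$$

For $b\le1$, define

$$A_*=\min\{\Lambda,b^{-1/\nu}\},\qquad M=\frac{\log(1+b\Lambda^\nu)}{b}.\tag{3}$$

Considering $b\Lambda^\nu\le1$ and $b\Lambda^\nu>1$ separately gives

$$M\asymp A_*^\nu\big(1+\log(\Lambda/A_*)\big).\tag{4}$$

Also $M\le\min\{\Lambda^\nu,1+\nu N\}$. For $b>1$, set $A_*=1$ and $M=N$.

### 3.2 Queries

A *streaming algorithm* draws independent tasks one at a time. It may query the current task at any number of adaptively chosen points, but it cannot return to an earlier task. Its memory and computation are unrestricted. Mini-batch GD and SPIDER with fresh samples are streaming algorithms.

For our upper bound, a query is one gradient or one Hessian-vector product of a batch loss. For our lower bound, a query returns the values and all derivatives of both losses at the chosen point.

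**Remark 1.** The conclusion of the theorem in [1] concerns the full gradient $\nabla\mathcal F$, so we differentiate (2) without detaching the inner initialization. That theorem also asserts that the expected loss decreases monotonically. We do not keep this assertion, since a noisy step from a unique minimizer violates it.

## 4 Motivation

**Example 1 (Exact unrolling).** The gradient $\nabla\mathcal L$ has norm $O(\Lambda)$ and Lipschitz constant $O(\Lambda^2)$; see Lemma 2. SPIDER therefore uses $O(\Lambda^3\epsilon^{-3})$ such gradients, and each costs $O(N)$ queries.

The following heuristic suggests what should replace the factor $N$. A randomized integrator with mesh $h$ makes an error of about $h^{q+1/2}$ per unit time. With $j$ inner steps remaining, that error is magnified by at most $A_j$. An endpoint error of order one thus permits $h\approx A_j^{-\nu}$, while a mesh finer than $b$ is never needed. The resulting number of steps is about $1+\sum_j\min\{1,bA_j^\nu\}\asymp M$. More accurate trajectories are needed too, but a multilevel estimator uses them rarely.

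## 5 Methodology

### 5.1 Randomized Wrapping Operator

Write $S(z)=z+bf(z)$, so that $\|Df\|\le1$. We replace a block of $n$ inner steps by a random map $J$. If $n=1$, take $J=S$. Suppose now that $n\ge2$ and $h=nb\le1$.

For a path $\pi:[0,h]\to\mathbb R^p$, let $\mathcal I\pi$ be the polynomial of degree less than $q$ that interpolates $f\circ\pi$ at the points $ih/(q-1)$, $0\le i<q$. For a polynomial $g$, let $\Sigma g$ be the polynomial with $\Sigma g(0)=0$ and $\Sigma g(t+b)-\Sigma g(t)=bg(t)$. Draw $U$ uniformly from $\{0,\dots,n-1\}$ and set

$$\pi_0\equiv z,\qquad \pi_{r+1}=z+\Sigma\mathcal I\pi_r,\qquad J(z)=\pi_{q+1}(h)+h\,(f\circ\pi_q-\mathcal I\pi_q)(Ub).\tag{5}$$

This takes $O(q^2)$ evaluations of $f$, regardless of $n$.

At level $\ell\ge0$ we divide the $N$ steps into blocks. When $j$ steps remain, the next block has length

$$n=\min\Big\{j,\ \max\big\{1,\lfloor 2^{-\ell}(A_jA_*)^{-\nu/2}/b\rfloor\big\}\Big\}.\tag{6}$$

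Let $J_1,\dots,J_{\bar k}$ be the resulting maps, with independent indices $U_k$. Backpropagation with these indices held fixed gives

$$G_\ell=\nabla\big[L^{in}+\mu L^{out}\circ J_{\bar k}\circ\dots\circ J_1\big].$$

### 5.2 Jointly Learning Across Levels

Set $Y_0=G_0$ and $Y_\ell=G_\ell-G_{\ell-1}$, where both terms use the same task. A *copy* of $Y_\ell$ is this random function with a fresh task and fresh indices.

> **Algorithm 1: Multilevel Meta-Wrapper**
>
> **Input:** initial point $z_{(0)}$, step size $\gamma$, number of iterations $K$, precision $R\ge1$.
>
> Set $\bar\ell=\lceil\log_8R^2\rceil$, $t_\ell=\lceil R\,2^{-3\ell/2}\rceil$ and $m_\ell=\lceil2^{\ell/4}t_\ell\rceil$. For $i=0,\dots,K-1$:
>
> 1. For each $\ell\le\bar\ell$ with $t_\ell\mid i$, let $g_{\ell,i}$ be the average of $Y_\ell(z_{(i)})$ over $t_\ell m_\ell$ copies.
> 2. For each other $\ell\le\bar\ell$, let $g_{\ell,i}$ be $g_{\ell,i-1}$ plus the average of $Y_\ell(z_{(i)})-Y_\ell(z_{(i-1)})$ over $m_\ell$ copies.
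> 3. Set $g_i=\sum_\ell g_{\ell,i}$ and $z_{(i+1)}=z_{(i)}-\gamma g_i$.
>
> **Output:** $\hat z$, chosen uniformly from $z_{(0)},\dots,z_{(K-1)}$.

Each copy is evaluated at one or two points and then discarded, so this is a streaming algorithm.

### 5.3 Convergence Result

**Theorem 1 (Convergence of Algorithm 1).** *Let Assumption 1 hold, let $N\ge1$ and $\beta>0$ be arbitrary, and take $\gamma=c\Lambda^{-2}$ for a sufficiently small constant $c>0$.*

1. *Algorithm 1 makes $O((K+R)RM)$ queries and satisfies*
$$\sum_{i<K}\mathbb E\|\nabla\mathcal F(z_{(i)})\|^2\le\frac2\gamma\big(\mathcal F(z_{(0)})-\mathbb E\mathcal F(z_{(K)})\big)+O\!\left(\frac{K\Lambda^2}{R^2}\right).\tag{7}$$
2. *Run it in consecutive stages $s=1,2,\dots$ with $K=4^s$ and $R=s2^s$, each starting at the previous final iterate. Then $\nabla\mathcal F$ tends to zero along the whole sequence, almost surely and in mean square. Almost surely, every accumulation point is stationary.*
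3. *For $\epsilon\le1$, take $R=C\Lambda/\epsilon$ with $C$ sufficiently large, and $K=\lceil R^2\rceil$. Then $\mathbb E\|\nabla\mathcal F(\hat z)\|^2\le\epsilon^2$, and the number of queries is $O(M\Lambda^3\epsilon^{-3})$.*

The proof is in Appendix A.

### 5.4 Computational Efficiency

The next theorem, proved in Appendix B, shows that Statement 3 is optimal.

**Theorem 2 (Lower bound).** *For $q\ge2$ and $\mu\in(0,1]$ there is a constant $K_0(q,\mu)$ with the following property. Suppose that $\Delta>0$ and that, for some $l>0$,*

$$C_i\ge K_0C_1l^{1-i}\qquad(0\le i\le q,\ i\ne1).$$

*Then there are constants $c,\epsilon_0>0$ such that, for all $N\ge1$, $0<b\le1$ and $\epsilon\le\epsilon_0$, the following holds. For every randomized streaming algorithm making at most $cM\Lambda^3\epsilon^{-3}$ queries, there is an instance satisfying Assumption 1 on which $\|\nabla\mathcal F(\hat z)\|>2\epsilon$ with probability at least $1/2$.*

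**Remark 2.** For $q=2$, the condition on the constants is $C_0C_2\ge K_0^2C_1^2$. Some condition of this form is necessary. Landau's inequality bounds every Hessian by $\sqrt{2C_0C_2}$, so a larger value of $C_1$ would overstate $\Lambda$. The hard instances are general smooth losses in high dimension, and they are not tied to a particular network architecture.

## 6 Conclusion

The streaming query complexity of the Meta-Wrapper objective is $\Theta(M\Lambda^3\epsilon^{-3})$ for every unrolling depth and every $b\le1$. The factor $\Lambda^3\epsilon^{-3}$ counts tasks, and $M$ is the average cost of following one inner trajectory accurately enough to use it. Our lower bound does not cover algorithms that revisit tasks, or inner steps with $b>1$. We leave those cases open.

## References

[1] T. Cao, Q. Xu, Z. Yang, Q. Huang. Meta-Wrapper: Differentiable wrapping operator for user interest selection in CTR prediction. *IEEE TPAMI*; arXiv:2206.14647.

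[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

[3] A. Fallah, A. Mokhtari, A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*, 2020.

[4] K. Ji, J. Yang, Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. *JMLR*, 2022.

[5] V. Likhosherstov, X. Song, K. Choromanski, J. Davis, A. Weller. UFO-BLO: Unbiased first-order bilevel optimization. arXiv:2006.03631.

[6] Y. Zhang, M. Razaviyayn. Finite-inner-loop analysis for bilevel optimization. arXiv:2612.06854.

[7] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[8] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

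[9] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[10] A. Beatson, R. Adams. Efficient optimization of loops and limits with randomized telescoping sums. *ICML*, 2019.

[11] Y. Hu, J. Wang, X. Chen, N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. Preprint, 2024.

[12] S. Heinrich, B. Milla. The randomized complexity of initial value problems. *J. Complexity*, 2008.

[13] T. Daun. On the randomized solution of initial value problems. *J. Complexity*, 2011.

[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.

[15] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.

[16] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

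[17] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[18] P. Hubáček, E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

## Appendix A: Convergence Result of Algorithm 1

We first analyze one block, then a whole trajectory, and finally the outer loop. Symbols introduced in an appendix are local to that appendix.

**Lemma 1.** *Let $n\ge2$ and $h=nb\le1$. Uniformly in $z$ and $U$:*

- (a) $\|J-S^n\|\lesssim h^{q+1}$ *and* $\|\mathbb EJ-S^n\|\lesssim h^{q+2}$;
- (b) $\|DJ-DS^n\|\lesssim h^2$ *and* $\|\mathbb E\,DJ-DS^n\|\lesssim h^3$;
- (c) $\operatorname{Lip}(DJ)\lesssim h$.

*Proof.* The polynomial $\Sigma t^k$ is a combination of $b^it^{k+1-i}$, $0\le i\le k$, with coefficients depending only on $k$.

Suppose that $\pi_r-z$ has degree at most $q$ and bounded coefficients. Then $f\circ\pi_r$ has bounded derivatives up to order $q-1$, the last of which has a bounded Lipschitz constant. Its divided differences up to order $q$ are therefore bounded. By Newton's interpolation formula, $\mathcal I\pi_r$ has bounded coefficients and $\|f\circ\pi_r-\mathcal I\pi_r\|\lesssim h^q$ on $[0,h]$. By induction, these properties hold for all $r\le q$.

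Let $e_r=\max_{i\le n}\|\pi_r(ib)-S^iz\|$. Since $S^iz=z+b\sum_{j<i}f(S^jz)$, we have $e_0\lesssim h$ and $e_{r+1}\le h(e_r+O(h^q))$. Hence $e_q,e_{q+1}\lesssim h^{q+1}$. Moreover,

$$\mathbb EJ(z)=z+b\sum_{i<n}f(\pi_q(ib)).\tag{8}$$

These facts prove (a).

In Lagrange form, $\pi_{r+1}(t)=z+\sum_kw_kf(y_k)$. There are boundedly many terms, and the $y_k$ are values of $\pi_r$. The weights are independent of $z$, are $O(h)$, and sum to $t$. The map $J$ has the same form, with weights summing to $h$. Induction gives $y_k=z+O(h)$, $Dy_k=I+O(h)$ and $\operatorname{Lip}(Dy_k)\lesssim h$. This proves (c), and also

$$D\pi_q(t)=I+tDf(z)+O(h^2),\qquad DJ=I+hDf(z)+O(h^2).$$

Likewise $DS^i=I+ibDf(z)+O(h^2)$ for $i\le n$, which gives the first part of (b). For the second part, differentiate (8). Each term $Df(\pi_q(ib))D\pi_q(ib)$ differs from $Df(S^iz)DS^i$ by $O(h^2)$. ∎

For $n=1$ and any $b$, the errors in (a) and (b) vanish, and (c) holds with $h=b$.

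**Lemma 2.** *For every task and level $\ell$:*

- (a) *evaluating $G_\ell$ takes $O(2^\ell M)$ queries;*
- (b) *$\|G_\ell\|\lesssim\Lambda$ and $\operatorname{Lip}(G_\ell)\lesssim\Lambda^2$ for all values of the indices, and the same bounds hold for $\nabla\mathcal L$;*
- (c) *$\mathbb E\|G_\ell(z)-\nabla\mathcal L(z)\|^2\lesssim\Lambda^28^{-\ell}$ for every $z$.*

*Proof.* Let block $k$ have $n_k$ steps, and put $h_k=bn_k$. Let $a_k=A_j$, where $j$ is the number of steps remaining after block $k$. Thus $a_0=\Lambda$ and $a_{\bar k}=1$.

Call a block *long* if $n_k\ge2$, and let $\sum'$ denote summation over long blocks. For such a block,

$$2b\le h_k\le2^{-\ell}(a_{k-1}A_*)^{-\nu/2}\le1.$$

Together with $a_{k-1}\le\Lambda$ and (3), this implies $a_{k-1}\le A_*$. Comparison with geometric series over single steps gives, for each fixed $x>0$,

$$\sum_k\frac{h_k}{a_{k-1}}\le1,\qquad {\sum}'h_ka_{k-1}^{-x}\lesssim1,\qquad {\sum}'h_k(a_k/A_*)^x\lesssim1.\tag{9}$$

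Since $q+1/2=1/\nu\ge2$, long blocks satisfy $a_kh_k^{q+1/2}\le4^{-\ell}(a_k/A_*)^{1/2}$. Consequently,

$${\sum}'h_k^i\lesssim2^{-(i-1)\ell}\ \ (i=2,3,4),\qquad {\sum}'a_kh_k^{q+2}\lesssim4^{-\ell},\qquad {\sum}'a_k^2h_k^{2q+2}\lesssim16^{-\ell}.\tag{10}$$

**(a)** If $b>1$, there are $N=M$ blocks. Let $b\le1$. Within a block, $A_j$ varies by a factor of at most $e$. Charging $1/n_k$ to each step of block $k$, except in the last block, gives

$$\bar k\lesssim1+2^\ell\sum_{j=1}^N\min\{1,b(A_jA_*)^{\nu/2}\}.$$

The terms with $A_j\le A_*$ sum to $O(A_*^\nu)$. Other terms exist only if $A_*^\nu=1/b$, and there are $O(1+b^{-1}\log(\Lambda/A_*))$ of them. By (4), $\bar k\lesssim2^\ell M$. Each block needs $O(1)$ gradients and Hessian-vector products.

**(b)** Lemma 1 gives $\|DJ_k\|\le(1+b)^{n_k}(1+O(h_k^2))$ for long blocks, and $\|DJ_k\|\le1+b$ otherwise. By (10), the product of these bounds over blocks $i+1,\dots,k$ is $O(a_i/a_k)$. The Jacobian of the full composition therefore has norm $O(\Lambda)$. Its Lipschitz constant is at most a constant times

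$$\sum_ka_kh_k(\Lambda/a_{k-1})^2\le\Lambda^2.$$

The chain rule proves (b). Taking all blocks of length one proves the claim for $\nabla\mathcal L$.

**(c)** We use the following fact, which is immediate by induction. For nonnegative numbers with $e_0=0$,

$$e_k^2\le(e_{k-1}+u_k)^2+v_k^2\ \text{ for all }k\quad\Longrightarrow\quad e_k\le\sum_{i\le k}u_i+\Big(\sum_{i\le k}v_i^2\Big)^{1/2}.\tag{11}$$

Let $z_k$ and $\hat z_k$ be the exact and approximate states after block $k$. Condition on $\hat z_{k-1}$ and separate the mean from the variance. By Lemma 1(a), the quantities $e_k=a_k\|\hat z_k-z_k\|_{L^2}$ satisfy the hypothesis of (11), with $u_k\lesssim a_kh_k^{q+2}$ and $v_k\lesssim a_kh_k^{q+1}$ on long blocks, and $u_k=v_k=0$ otherwise. Thus $e_k\lesssim4^{-\ell}$ by (10).

The approximate gradient of the outer loss is

$$DJ_1(\hat z_0)^\top\cdots DJ_{\bar k}(\hat z_{\bar k-1})^\top\nabla L^{out}(\hat z_{\bar k}).$$

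Replace each $\hat z_k$ by $z_k$, one factor at a time. By Lemma 1(c) and (9), the total change in $L^2$ is

$$O\Big(\Lambda e_{\bar k}+\Lambda\sum_kh_ke_{k-1}/a_{k-1}\Big)=O(\Lambda4^{-\ell}).$$

It remains to compare the recursions

$$\tilde p_{k-1}=DJ_k(z_{k-1})^\top\tilde p_k,\qquad p_{k-1}=DS^{n_k}(z_{k-1})^\top p_k,$$

both started at $\nabla L^{out}(z_{\bar k})$. The vector $\tilde p_k$ is independent of $U_k$ and has norm $O(a_k)$. By Lemma 1(b), we can apply (11) backwards to $\|\tilde p_k-p_k\|_{L^2}/a_k$, with $u_k\lesssim h_k^3$ and $v_k\lesssim h_k^2$ on long blocks. By (10), $\|\tilde p_0-p_0\|_{L^2}\lesssim\Lambda2^{-3\ell/2}$. ∎

### Proof of Theorem 1

**Proof of Statement 1.** By Lemma 2(b) and dominated convergence, $\nabla\mathcal F=\mathbb E\nabla\mathcal L$, and this gradient is $O(\Lambda^2)$-Lipschitz. Lemma 2 also gives

$$\mathbb E\|Y_\ell\|^2\lesssim\Lambda^28^{-\ell},\qquad \operatorname{Lip}(Y_\ell)\lesssim\Lambda^2,\qquad \|\bar G-\nabla\mathcal F\|^2\lesssim\Lambda^2/R^2,$$

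where $\bar G=\mathbb EG_{\bar\ell}=\sum_{\ell\le\bar\ell}\mathbb EY_\ell$.

The error $g_i-\bar G(z_{(i)})$ is the sum, over levels, of the centered sampling errors made at and after the last refresh of that level. These errors are martingale differences, so they are orthogonal.

- A refresh at level $\ell$ has variance $O(\Lambda^28^{-\ell}/(t_\ell m_\ell))=O(2^{-\ell/4}\Lambda^2/R^2)$.
- An update at iteration $j$ has variance $O(\gamma^2\Lambda^4\mathbb E\|g_{j-1}\|^2/m_\ell)$, and it affects at most $t_\ell\le2^{-\ell/4}m_\ell$ iterations.

Summing over levels and iterations, and taking $c$ small, yields

$$\sum_{i<K}\mathbb E\|g_i-\nabla\mathcal F(z_{(i)})\|^2\le O(K\Lambda^2/R^2)+\frac12\sum_{i<K}\mathbb E\|g_i\|^2.$$

For small $c$ we also have $\gamma\operatorname{Lip}(\nabla\mathcal F)\le1/2$, and hence

$$\mathcal F(z_{(i+1)})\le\mathcal F(z_{(i)})-\frac\gamma2\|\nabla\mathcal F(z_{(i)})\|^2-\frac\gamma4\|g_i\|^2+\frac\gamma2\|g_i-\nabla\mathcal F(z_{(i)})\|^2.$$

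Summing and taking expectations proves (7).

For $\ell\le\bar\ell$ we have $t_\ell\lesssim R2^{-3\ell/2}$. Level $\ell$ therefore costs

$$O\big((K+t_\ell)m_\ell2^\ell M\big)=O\big((K+R)RM2^{-\ell/4}\big)$$

queries, and these costs sum to $O((K+R)RM)$.

**Proof of Statement 2.** Add (7) over the stages. The objective values telescope and $\sum_ss^{-2}<\infty$, so $\sum_i\mathbb E\|\nabla\mathcal F(z_{(i)})\|^2<\infty$. This gives both modes of convergence. The claim about accumulation points follows from the continuity of $\nabla\mathcal F$.

**Proof of Statement 3.** Dividing (7) by $K$ gives $\mathbb E\|\nabla\mathcal F(\hat z)\|^2\lesssim\Lambda^2/R^2$, and the cost is $O(R^3M)$. ∎

## Appendix B: Lower Bound

Lemma 3 places a hard chain inside a ball of constant radius. Lemma 4 builds an inner trajectory whose endpoint is expensive to locate. We then make the chain visible only near that endpoint.

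Fix a smooth function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Gamma'>0$ on $(0,1)$. In Lemmas 3 and 4, constants depend only on $q$.

Let $T,d$ be positive integers and $\delta=1/T$. Take *keys* $s_1,\dots,s_T\in\{\pm d^{-1/2}\}^d$. Given the keys, a *sample* $\xi=(\xi_1,\dots,\xi_T)$ has independent entries $\pm d^{-1/2}$ with $\mathbb E\xi_t=\delta s_t$. For $y=(v,w)\in\mathbb R^{T+4}\times(\mathbb R^d)^T$, write $x_t=\langle s_t,w_t\rangle$.

**Lemma 3.** *There are smooth functions $H_0$ and $H_\xi$, with $H_0$ independent of the keys and the sample, that have the following properties.*

- (a) *Both are supported in $\|y\|\le22$, and their derivatives of orders $0,\dots,q+1$ are $O(1)$.*
- (b) *For each $t\le T$ there is a function $H_\xi^t$, depending only on $s_1,\dots,s_{t-1}$ and $\xi_1,\dots,\xi_t$, that equals $H_\xi$ near every point with $\|w\|>11$ or $\max_{j\ge t}|x_j|<1$.*
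- (c) *Let $H=H_0+\mathbb EH_\xi$. Suppose that $\|y\|\le21$, $x_T\le2$ and $\lambda\ge0$, with $\lambda=0$ if $\|y\|\le20$. Then $\|\nabla H(y)+\lambda y\|\gtrsim\delta$.*

*Proof.* **Step 1: a long curve.** Let $\varphi(s)=\exp(-1/(4-s^2))$ on $(-2,2)$, and zero elsewhere. For $u>-1$, let $\bar\zeta(u)\in\ell^2$ be the unit vector proportional to $(\varphi(u-j))_{j\ge1}$. It equals $e_1$ on $(-1,0]$, and we extend it by $e_1$ to $u\le-1$.

Choose a smooth nondecreasing function $r$ with $r(u)=u+1$ for $u\le1$ and $r(u)=3$ for $u\ge3$. Put

$$\zeta(u)=r(u)\bar\zeta(u),\qquad B(v)=\tfrac12\sum_jjv_j^2.$$

For $u>0$, the derivative of $\sum_jj\bar\zeta_j^2$ is twice the covariance of $j$ and $(\log\varphi)'(u-j)$ under the weights $\bar\zeta_j^2$. It is positive because $\varphi$ is strictly log-concave and at least two weights are positive. For $u\ge3$, increasing $u$ by one shifts the coordinates of $\zeta$. Since $(B\circ\zeta)'(0)=1$, there are constants $c_0>0$ and $K_1\ge1$ with

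$$2c_0\le(B\circ\zeta)'\le K_1/2\quad\text{on }[0,\infty).$$

Thus $\zeta$ is an injective immersion that is straight at one end and shift-periodic at the other. Points with $|u-u'|\ge8$ are at distance at least one. By compactness and periodicity, its derivatives are bounded and

$$\|\zeta(u)-\zeta(u')\|\gtrsim\min\{1,|u-u'|\}.$$

Consequently, for small $\rho\le1/2$, each $v$ within $3\rho$ of the curve has a unique nearest point $\zeta(u)$. Indeed, all candidates lie in a short interval on which the squared distance is strongly convex. By the implicit function theorem, $u(v)$ has bounded derivatives of each positive order.

Write $n=v-\zeta(u)$. Then $n\perp\zeta'$, $\nabla\|n\|=n/\|n\|$, and $\nabla u=\zeta'/(\|\zeta'\|^2-\langle n,\zeta''\rangle)$. Also

$$\langle\nabla B(v),\zeta'\rangle=(B\circ\zeta)'+\sum_j(j-u)n_j\zeta_j'.$$

The last sum vanishes for $u\le0$ and is $O(\rho)$ otherwise. For small $\rho$ we therefore have, throughout this tube,

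$$\tfrac12\le\langle\nabla u,\zeta'\rangle\le2,\qquad \langle\nabla B,\zeta'\rangle\ \begin{cases}=u+1,&u\le0,\\ \in[c_0,K_1],&u\ge0.\end{cases}\tag{12}$$

**Step 2: the functions.** For $1\le t\le T$, put $a_t=\Gamma(x_t-1)$ and $k_t=\Gamma(x_t-2)$. Set both to $1$ for $t\le0$ and to $0$ for $t>T$. Define

$$\kappa=(1-\Gamma(u-t))k_t+\Gamma(u-t)k_{t+1}\qquad\text{for }u\in[t,t+1].$$

Let $\operatorname{sat}$ be smooth, nonnegative and nondecreasing. Let it equal $x+2$ on $[-1,3]$ and be locally constant outside $[-4,4]$. Put

$$V(u)=8K_1\int_{-\infty}^u\Gamma(s+3)\,ds,\qquad \upsilon(s)=1-\Gamma(|s|-1),$$

$$\chi_0=1-\Gamma(2\|n\|/\rho-1),\qquad\chi_1=1-\Gamma(\|n\|/\rho-1),\qquad\chi_2=1-\Gamma(\|w\|-10).$$

For a small constant $\eta\in(0,1]$, chosen after $\rho$, define

$$\begin{aligned}
\Pi&=\sum_{t=1}^T\upsilon(u-t)\big[\delta(a_{t-1}+a_t+a_{t+1})\operatorname{sat}(x_t)+a_{t-1}\langle\xi_t-\delta s_t,w_t\rangle\big],\\
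H_\xi&=-\chi_2\big[\delta\chi_0V(u)\kappa+\eta\chi_1\Pi\big],\\
H_0&=\delta\big(1-\Gamma(\|y\|-21)\big)\big(B(v)+\eta\|w\|^2/12\big).
\end{aligned}$$

Set $H_\xi=0$ outside the tube, and restrict $v$ to $\mathbb R^{T+4}$.

On the support of $H_\xi$ we have $-3\le u\le T+2$, $\|v\|\le4$ and $\|w\|\le11$. There $\delta V=O(1)$, and only boundedly many summands are locally nonzero. Also $\|\nabla^2(\delta B)\|\le5$. This proves (a).

If $|x_j|<1$ for all $j\ge t$, then $a_j=k_j=0$ for these $j$. The terms of $\Pi$ after the $t$-th vanish, and the $t$-th becomes

$$\upsilon(u-t)\,a_{t-1}\big(2\delta+\langle\xi_t,w_t\rangle\big).$$

Making these substitutions everywhere defines $H_\xi^t$ and proves (b).

**Step 3: the gradient in $w$.** Under the hypotheses of (c), suppose that $\|\nabla H+\lambda y\|<\eta\delta/6$. We derive a contradiction.

Both $\kappa$ and $\mathbb E\Pi$ are nonnegative and nondecreasing in each $x_t$. Regard $s_t$ as a vector in block $t$. The $w$-component of $\nabla H+\lambda y$ then has the form

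$$\lambda'w-\sum_t\omega_ts_t,\qquad\lambda'\ge\eta\delta/6,\quad \omega_t\ge0.$$

Moreover, $\omega_t\ne0$ requires $|u-t|<3$ and $|x_t|\le4$, so there are at most six such indices. The component of $w$ orthogonal to those keys has norm less than one. Hence $\|w\|^2\le1+6\cdot16<100$.

If $\|v\|>4$, the $v$-component is $\delta\nabla B+\lambda v$, whose norm exceeds $4\delta$. So $\|v\|\le4$. It follows that $\lambda=0$ and that $\chi_2=1$ near $y$.

Suppose that $\|n\|<\rho$, and let $t=\lfloor u\rfloor$. If $k_t$ or $k_{t+1}$ is positive, then $t<T$ and $a_t+a_{t+1}\ge1$. For $j\in\{t,t+1\}$ with $j\ge1$, the derivative of $H$ along $s_j$ is then at most

$$\eta\delta\big(x_j/6-\operatorname{sat}'(x_j)\big).$$

This is at most $-\eta\delta/6$ whenever $x_j\le3$. Hence $k_t=k_{t+1}=1$.

We have shown that $\partial_u\kappa=0$, and that either $\kappa=1$ and $u<T$, or $\kappa=0$ and $u\ge1$.

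**Step 4: the gradient in $v$.** By Step 3, $\nabla_vH/\delta$ differs from

$$Z=\nabla B-\kappa\nabla(\chi_0V)$$

by at most $C_\rho\eta$. It suffices to bound $\|Z\|$ below by a positive constant independent of $\eta$.

If $v$ is at distance at least $\rho$ from the curve, then $\|Z\|\ge\|v\|\ge\rho$, because $\zeta(-1)=0$. If $\|n\|<\rho$ and $\kappa=0$, then $\|Z\|\ge\|v\|\ge2-\rho$.

In the remaining case $\kappa=1$, and both $\zeta'$ and $n$ lie in $\mathbb R^{T+4}$. Let $\chi_0'$ denote the derivative with respect to $\|n\|$. Then

$$\langle Z,\zeta'\rangle=\langle\nabla B,\zeta'\rangle-\chi_0V'\langle\nabla u,\zeta'\rangle,$$

and, for $n\neq0$,

$$\frac{\langle Z,n\rangle}{\|n\|}\ge\frac{\langle\nabla B(\zeta),n\rangle}{\|n\|}+\|n\|+|\chi_0'|V.$$

Using (12), we distinguish four cases.

- If $\chi_0\ge1/2$, then $\langle Z,\zeta'\rangle\le-K_1$ for $u\ge-2$, and $\langle Z,\zeta'\rangle\le-1$ for $u<-2$.
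- If $\chi_0<1/2$ and $u\le0$, then $\|n\|>\rho/2$ and $\nabla B(\zeta)\perp n$. The normal component is at least $\rho/2$.
- If $u\ge0$ and $\chi_0\le c_0/(32K_1)$, then $\langle Z,\zeta'\rangle\ge c_0/2$.
- If $u\ge0$ and $c_0/(32K_1)\le\chi_0\le1/2$, then $|\chi_0'|\ge c_1/\rho$, with $c_1>0$ independent of $\rho$. We have $V\ge8(u+2)$ and $\|\nabla B(\zeta)\|\le3(u+2)$. For $\rho\le c_1$, the normal component is at least one.

Taking $\eta$ small gives the contradiction. ∎

We use the same symbol for a radial function and its profile. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(s)=1-\Gamma(s-21)$. In every dimension, $\psi$ equals $\|\cdot\|^2/2$ on the ball of radius $21$. Its gradient has norm at most $22$, its Hessian lies between $0$ and $I$, and its higher derivatives are bounded.

For $\tau\ge2$, put $\alpha=1-1/\tau$. Since $(1+b)/(1+\alpha b)\le1+1/N$,

$$A_j/e\le(1+\alpha b)^j\le A_j\qquad(0\le j\le N).\tag{13}$$

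**Lemma 4.** *Let $b\le1$ and let $\tau$ exceed a sufficiently large constant. There are an integer $m\gtrsim M$, a constant $c_2>0$, and a vector $o\in\mathbb R^m$ with all $o_i\ge4c_2/\sqrt m$, for which the following holds. For each $\sigma\in\{\pm1\}^m$ there is a smooth function $W_\sigma$ of $r=(r_0,r')\in\mathbb R\times\mathbb R^m$ such that:*

- (a) *$W_\sigma(0)=0$, $\|\nabla^2W_\sigma\|\le1$, and its derivatives of orders $1,\dots,q+1$ are $O(1)$;*
- (b) *near any point it depends on at most one sign $\sigma_i$, with $i$ determined by the point;*
- (c) *$N$ gradient ascent steps of size $b$ from the origin end with $r'=\sigma\odot o$, the coordinatewise product.*

*Proof.* For a small constant $c'\le1$, set

$$X=\frac{\Lambda}{A_*},\qquad\omega=8A_*^{-\nu}\in[8b,8],\qquad m=\Big\lceil\frac{1+\log X}{2\omega}\Big\rceil,$$

$$\Lambda_i=\Lambda(1+b)^{-i\omega/b},\qquad\lambda_i=\frac{c'}{\sqrt m\,\omega^{q+1}\Lambda_i}\qquad(1\le i\le m).$$

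By (4), $m\gtrsim M$. Also $m\omega\le9+\frac12\log X\le9+\tau/2$, so $\Lambda_i\gtrsim\Lambda X^{-1/2}$. Using $m\ge1/(2\omega)$ and $\nu\le1/2$, we obtain

$$\lambda_i\lesssim X^{-1/2}\le1,\qquad\lambda_i\omega\lesssim\Lambda^{-\nu}\le2^{-\nu\tau}.\tag{14}$$

Choose a smooth $\Xi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. Define

$$W_\sigma(r)=r_0+\alpha\psi(r')+\sum_{i=1}^m\sigma_i\lambda_i\omega^{q+1}\,\Xi(r_0/\omega-i+1)\tanh(r_i/\omega).$$

The summands have disjoint supports, which proves (b). The $k$-th derivative of their sum is $O(\max_i\lambda_i\omega^{q+1-k})$. By (14), this is $O(1)$ for $k\le q+1$. For $k=1,2$ it is at most $1/\tau$ when $\tau$ is large. This proves (a).

Since $W_\sigma(r_0,r')=W_{\mathbf1}(r_0,\sigma\odot r')$, it suffices to prove (c) for $\sigma=\mathbf1$. Temporarily replace $\psi(r')$ by $\|r'\|^2/2$.

Each step increases $r_0$ by an amount between $b(1-1/\tau)$ and $b(1+1/\tau)$. Hence $|r_0(j)-jb|\le1$ for $j\le N$, and $r_0$ passes all $m$ bumps. Bump $i$ is active within a window of at most $3\omega/b$ steps, and it equals one for at least $\omega/(8b)$ of them. At these steps $|jb-i\omega|\le9$. The other coordinates satisfy

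$$r_i(j+1)=(1+\alpha b)r_i(j)+b\lambda_i\omega^q\,\Xi(r_0(j)/\omega-i+1)\operatorname{sech}^2(r_i(j)/\omega).$$

While bump $i$ is active, $0\le r_i\le3e^{3\omega}\lambda_i\omega^{q+1}\lesssim\omega$, so the last factor is bounded below. By (13), each increment from the bump is magnified by a factor $\asymp\Lambda_i$ before step $N$. Therefore

$$o_i:=r_i(N)\asymp\lambda_i\omega^{q+1}\Lambda_i=c'/\sqrt m,$$

with constants independent of $c'$. Each $r_i(j)$ is nondecreasing in $j$. For small $c'$ we thus have $\|r'(j)\|\le1$ throughout, so replacing $\psi$ did not change the trajectory. ∎

### Proof of Theorem 2

The rescaling $L\mapsto C_1l^2L(\cdot/l)$, with $b$ held fixed, reduces the theorem to $C_1=l=1$. It changes $\Delta$ and $\epsilon$ only by constant factors. Assume first that $\tau\ge\tau_0$, where $\tau_0(q,\mu)\ge400/\mu$ is sufficiently large.

**Step 1: the instance.** Let $\theta=(y,r)$, where $r=(r^{(1)},\dots,r^{(d')})$ consists of $d'$ slots in $\mathbb R^{1+m}$. The losses will not depend on $\phi$, and the initial point is zero.

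A task consists of three independent objects: a sample $\xi$, uniform signs $\sigma$, and a uniform slot index $\iota$. Write $r^{(-\iota)}$ for the other slots, and put

$$\Lambda'=(1+\alpha b)^N\asymp\Lambda,\qquad g_\sigma(r_0,r')=1-\Gamma\big(2\|r'-\sigma\odot o\|/c_2-1\big).$$

Let $\Omega$ be radial, with $\Omega(0)=\Omega'(0)=0$ and

$$\Omega''(s)=\tfrac12\Gamma(2s-40)\big(1-\Gamma(s-21-200/\mu)\big).$$

It vanishes for $s\le20$. For $s\ge21$, it satisfies $\Omega'(s)\ge1/4$ and $\Omega'(s)\ge\min\{s/100,100/\mu\}$.

For a small constant $\varsigma>0$, define

$$\begin{aligned}
L^{in}&=-\alpha\psi(y)-W_\sigma(r^{(\iota)}),\\
L^{out}&=\Omega(y)+\frac{\alpha\psi(y)}{\mu\Lambda'^2}+\varsigma\Big[H_0(y)+g_\sigma(r^{(\iota)})H_\xi(y)+\sqrt{1+\|r^{(-\iota)}\|^2}\Big].
\end{aligned}\tag{15}$$

The Hessian of $L^{in}$ is block diagonal and has norm at most one. The Hessian of $L^{out}$ has norm at most $1/2+1/(\mu\Lambda'^2)+O(\varsigma)\le1$. The other derivatives of orders $1,\dots,q+1$ are bounded by a constant $K_0(q,\mu)$.

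**Step 2: the gap and the stationary points.** The inner loop acts on $y$ by a radial map $\Phi$. Put $\varrho=\|y\|$ and $\varrho_N=\|\Phi y\|$. Convexity of $\psi$ gives

$$\varrho_N':=d\varrho_N/d\varrho\ge1,\qquad\alpha\psi'(\varrho)\le\min\{22,\varrho_N/\tau\}.$$

If $\varrho_N\le21$, then $\Phi y=\Lambda'y$ and $D\Phi=\Lambda'I$.

The objective is

$$\mathcal F=P_1(y)+P_2(r)+\mu\varsigma\big[H_0(\Phi y)+\bar g(r)\,\mathbb EH_\xi(\Phi y)\big],$$

where $\bar g(r)\in[0,1]$ is the mean of $g_\sigma$ at the end of the inner loop, and

$$P_1=-\alpha\psi(y)+\frac{\alpha\psi(\Phi y)}{\Lambda'^2}+\mu\Omega(\Phi y),\qquad P_2=\mathbb E\Big[\mu\varsigma\sqrt{1+\|r^{(-\iota)}\|^2}-W_\sigma(r^{(\iota)})\Big].$$

We take $d'$ sufficiently large in terms of the other parameters, and use $\mathbb E\|r^{(\iota)}\|\le\|r\|/\sqrt{d'}$. There are three regions.

- **$\varrho_N\ge21$.** Here $\alpha\psi'(\varrho)\le\mu\Omega'(\varrho_N)/4$, so the radial derivative of $P_1$ is at least $3\mu\varrho_N'/16$. For small $\varsigma$, the last term of $\mathcal F$ changes it by at most $\mu\varrho_N'/16$. Thus $\|\nabla\mathcal F\|\ge\mu/8$.

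- **$\|r\|\ge1$.** Differentiate along $r/\|r\|$. The square root contributes at least $\mu\varsigma(1-1/d')/\sqrt2$. The other terms of a sampled objective are $O(\Lambda)$-Lipschitz and depend on $r$ only through $r^{(\iota)}$. They contribute $O(\Lambda/\sqrt{d'})$ in expectation. Thus $\|\nabla\mathcal F\|\ge\mu\varsigma/2$.

- **$\varrho_N\le21$ and $\|r\|\le1$.** By Lemma 4(c), $\bar g(r)=1-O(\Lambda/\sqrt{d'})$. With $\bar y=\Lambda'y$, we get
$$\nabla_y\mathcal F=\mu\varsigma\Lambda'\big(\nabla H(\bar y)+\lambda\bar y\big)+O(\Lambda^2/\sqrt{d'}),$$
where $\lambda\bar y=\nabla\Omega(\bar y)/\varsigma$. If $x_T(\bar y)\le2$, Lemma 3(c) gives $\|\nabla\mathcal F\|\ge c_3\Lambda/T$ for a constant $c_3>0$.

For $\varrho_N\le21$ we have $P_1=\mu\Omega(\bar y)$, and $P_1$ increases radially beyond that region. Hence $P_1\ge0=P_1(0)$. Also $P_2\ge0$ for large $d'$, and $P_2(0)=\mu\varsigma$. The initial gap is therefore $O(\varsigma)$, which is at most $\Delta$ for small $\varsigma$. So Assumption 1 holds.

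Take $T=\lfloor c_3\Lambda/(3\epsilon)\rfloor$. For small $\epsilon_0$ we have $T\ge200$ and

$$\|\nabla\mathcal F(z)\|\le2\epsilon\quad\Longrightarrow\quad\|\bar y\|\le21\ \text{ and }\ x_T(\bar y)>2.\tag{16}$$

**Step 3: few tasks can be opened.** Draw the keys independently and uniformly, and consider an algorithm with query budget $Q$. Call a query a *hit* if its slot $\iota$ satisfies $\|r'-\sigma\odot o\|\le c_2$. A task is *opened* at its first hit. The answer to any other query does not involve the keys or $\xi$, and involves at most one sign $\sigma_i$.

Condition on the history before a task is drawn, on its index $\iota$, and on the algorithm's random seed. Run the algorithm on this task with $g_\sigma$ replaced by zero. The queries agree with the real ones up to and including the first hit.

Before each of the first $m/2$ queries in this modified run, at least $m/2$ signs are unseen and conditionally uniform. Since $o_i\ge4c_2/\sqrt m$, a hit requires $\sigma_ir_i>0$ for all but at most $m/16$ indices. By Hoeffding's inequality, this has conditional probability at most $e^{-m/8}$. The task is therefore opened within $m/2$ queries with probability at most $(m/2)e^{-m/8}\lesssim1/m$.

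At most $Q$ tasks are queried, and at most $2Q/m$ of them receive more than $m/2$ queries. Hence

$$\mathbb E[\text{number of opened tasks}]\lesssim Q/m.\tag{17}$$

**Step 4: many tasks must be opened.** Let $n_0=\lfloor(T/200)^2\rfloor$. Divide the opened tasks, in order, into $T$ phases of $n_0$ tasks each. A sample has no effect until its task is opened. We may therefore draw a list of independent samples in advance and assign them in order of opening.

Consider a simulated run in which hits in phase $t$ are answered with $H_\xi^t$ in place of $H_\xi$. Stop this run if more than $Tn_0$ tasks are opened.

Let $\mathcal G_j$ be the sigma-field generated by:

- the seed and all pairs $(\sigma,\iota)$;
- the keys $s_1,\dots,s_{j-1}$ and the components $\xi_1,\dots,\xi_{j-1}$ of all samples;
- the component $\xi_j$ of the $n_0$ samples in phase $j$.

Since tasks cannot be revisited, every simulated hit in phases $1,\dots,j$ is $\mathcal G_j$-measurable. The simulated output, if there is one, is $\mathcal G_T$-measurable.

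Given $\mathcal G_j$, the coordinates of $s_j$ are independent. Suppose that the $n_0$ observed signs for one coordinate sum to $Z$. The posterior mean of its sign is then $\tanh(Z\operatorname{artanh}\delta)$. The expected square of this mean is at most

$$4\delta^2(n_0+n_0^2\delta^2)\le8\delta^2n_0\le2\cdot10^{-4}<42^{-2}.$$

By the law of large numbers, $\|\mathbb E[s_j\mid\mathcal G_j]\|\le1/42$ with probability tending to one as $d\to\infty$. On this event, Hoeffding's inequality gives

$$\Pr\big(|\langle s_j,w_j\rangle|\ge1\mid\mathcal G_j\big)\le2e^{-d/3528}$$

for every $\mathcal G_j$-measurable $w_j$ of norm at most $21$.

Take a union bound over $j\le T$ and at most $Q+1$ points. For large $d$, both of the following hold with probability at least $3/4$:

- every simulated hit in phase $t$ with $\|w\|\le21$ has $\max_{j\ge t}|x_j|<1$;
- the simulated output, if there is one, violates the right-hand side of (16).

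On this event, Lemma 3(b) and induction over the queries show that the real and simulated runs agree until the simulation stops.

If $Q\le c_4mTn_0$ for a small constant $c_4$, then (17) and Markov's inequality show that the real run opens more than $Tn_0$ tasks with probability at most $1/4$. Thus $\|\nabla\mathcal F(\hat z)\|>2\epsilon$ with probability at least $1/2$. By averaging, the same holds for some fixed choice of keys. Finally,

$$mTn_0\gtrsim M\Lambda^3\epsilon^{-3}.$$

**Step 5: short horizons.** If $\tau<\tau_0$, then $\Lambda$ and $M$ are bounded by constants. Omit the slots and take $L^{in}=0$ and $L^{out}=\Omega+\varsigma(H_0+H_\xi)$. Assumption 1 holds as before. Lemma 3(c) and the bound $\Omega'\ge1/4$ on $[21,\infty)$ give (16), with $\bar y=y$ and $T\asymp1/\epsilon$. Count every query as a hit, so that at most $Q$ tasks are opened. Step 4 then gives the lower bound $Tn_0\asymp\epsilon^{-3}$. ∎
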